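# Optimal Passivity Degradation in Discrete Implementations of Incrementally Stable Controllers with Bounded Inputs: A Large Deviations Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive controller is to be replaced by software that samples with period τ and reproduces its output within ε. We ask how much passivity the best such implementation loses. We consider control-affine, incrementally input-to-state stable controllers without feedthrough, started at rest and driven by bounded inputs. For all but countably many ε below the peak output, the least loss of the input passivity index is exp(−(I(ε)+o(1))/τ) as τ → 0, where I(ε) > 0 is the value of an entropy-minimizing control problem. The lower bound applies to all causal sampled implementations. It is matched by finite-state machines that read averaged samples and need no shared clock. At fine precision, every linear implementation loses at least a constant times τ. In a closed loop whose port signals respect the input bound, it suffices for the sampling rates to grow logarithmically in the inverse passivity margin of the plant.

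## I. Introduction

Suppose that a passive controller has been designed in continuous time and must now run as software. Between two samples, the software cannot react to its input, and during that time the environment can draw energy from it. How small can this leak be made if the program is free to do anything that keeps it close to the design? The answer decides how much passivity the rest of the system must hold in reserve.

Xu, Ozay and Gupta [1], [2] analyzed the replacement of a controller by an approximately bisimilar symbolic model, building on Oishi's bounds for sampling [3]; see also [4]. In these bounds, sampling costs an amount of order τ in the passivity indices. In [1], the precision ε adds a constant energy generation term, and all components must be synchronized. Removing the shared clock is posed there as future work. A loss of order τ also appears in the Colgate–Schenkel condition for haptic interfaces [5].

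Some loss is to be expected, since discrete-time systems without feedthrough are passive only in degenerate cases [6]. Averaging the output restores passivity in discrete time [7], but this uses the input of the interval that is just beginning. Energy bookkeeping schemes [8], [9] dissipate a leak after it has been observed. To our knowledge, the least loss over all implementations of a given precision has not been determined.

We determine it on the logarithmic scale for control-affine, incrementally stable controllers without feedthrough and with bounded inputs. The loss is exponentially small in the sampling rate, and we identify the exponent. The tolerance ε is what makes this possible: near rest, the implementation may output almost nothing, and it can then raise its output in proportion to the energy it has collected. The resulting machines have finitely many states and tolerate irregular clocks. Their passivity inequality holds in continuous time, so they can be composed without synchronization.

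The mechanism has a precedent in online prediction. Kapralov and Panigrahy [10] bet an exponentially growing function of a discounted sum and obtain an exponentially small loss; see also [11]. In our terms, this concerns a first-order lag. Cover [12] used random signs for lower bounds, coin betting is developed in [13], and regret is linked to passivity in [14]. We also borrow quasipotentials [15], exponentials of subsolutions [16], and Krylov's method of smoothing through perturbed dynamics [17]. Our contribution is the exact exponent for multivariable nonlinear controllers, with a matching finite-state construction.

*Notation:* $|\cdot|$ is the Euclidean norm, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. $U$ is the closed unit ball of $\mathbb R^m$, and $\mathcal U$ is the set of measurable signals $u:[0,\infty)\to U$. For $r\in[0,1]$, let
$$\ell(r)=\tfrac12\big[(1+r)\ln(1+r)+(1-r)\ln(1-r)\big].$$
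This is the relative entropy of a random sign with mean $r$ with respect to a fair sign. We use the standard facts
$$\tfrac12r^2\le\ell(r)\le\tfrac12r^2+r^4,\qquad \max_{v\in U}\{p^Tv-\ell(|v|)\}=\ln\cosh|p|. \tag{1}$$
The maximizer is $\operatorname{th}(p):=(\tanh|p|)\,p/|p|$, with $\operatorname{th}(0)=0$.

## II. Preliminaries

### A. Control Systems and Their Implementations

The controller $\Sigma$ is
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad y=h(x),$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $u\in\mathcal U$. The maps $f,g,h$ are locally Lipschitz, with $f(0)=0$ and $h(0)=0$. Any other input bound reduces to 1 by scaling $u$ and $y$ together. The solution from $x_0$ is $\mathbf x(t,x_0,u)$. Unless stated otherwise, $x(t)$ and $y(t)$ refer to $x_0=0$.

The system is *incrementally input-to-state stable* (δ-ISS) [18] if it is forward complete and there are $\beta_1\in\mathcal{KL}$ and $\beta_2\in\mathcal K_\infty$ with
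$$|\mathbf x(t,x_1,u_1)-\mathbf x(t,x_2,u_2)|\le\beta_1(|x_1-x_2|,t)+\beta_2(\|u_1-u_2\|_\infty)$$
for all $t\geq 0$, all $x_1,x_2$ and all $u_1,u_2\in\mathcal U$.

**Definition 1.** A *$(\tau,\epsilon)$-implementation* of $\Sigma$ is a map $K$ from $\mathcal U$ to measurable signals $\hat y=Ku$ such that:

1. for each $k\ge0$, the restriction of $\hat y$ to $[k\tau,(k+1)\tau)$ depends only on the restriction of $u$ to $[0,k\tau)$;
2. $|\hat y(t)-y(t)|\le\epsilon$ for all $u\in\mathcal U$ and almost all $t$.

This allows unlimited memory, exact knowledge of the past input, and any output waveform. The implementations that we construct use much less.

**Definition 2.** A *$(\theta,\tau)$-clock* is a sequence $0=t_0<t_1<\cdots$ with $s_k:=t_{k+1}-t_k\in[\theta\tau,\tau]$. A *symbolic implementation with resolution $\mu$* is a deterministic finite-state machine with state $\hat x_k$ that holds the output $\hat y=H(\hat x_k)$ on $[t_k,t_{k+1})$. At $t_{k+1}$ it reads a symbol $(\hat v_k,\hat s_k)$ from a finite alphabet, where
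$$|\hat v_k-v_k|\le\mu,\qquad |\hat s_k-s_k|\le\mu s_k,\qquad v_k:=\frac1{s_k}\int_{t_k}^{t_{k+1}}u\,dt. \tag{2}$$

The machine does not know when its next sample will arrive. If $u$ is a velocity, $v_k$ is obtained by differencing sampled positions.

### B. Passivity and Quasi-passivity

Fix an output passivity index $\rho\ge0$, and let $w(u,y)=u^Ty-\rho|y|^2$.

**Assumption 1.** $\Sigma$ is δ-ISS, and $\int_0^Tw(u,y)\,dt\ge0$ for all $u\in\mathcal U$ and $T\ge0$.

We assume no strictness and no regularity of a storage function.

**Definition 3.** The *shortage* $\sigma(K)$ is the infimum of the numbers $\sigma\ge0$ such that
$$\int_0^T\big(w(u,\hat y)+\sigma|u|^2\big)\,dt\ge0\qquad\text{for all }u\in\mathcal U,\ T\ge0. \tag{3}$$
The *generation rate* $\alpha(K)$ is the infimum of the numbers $\alpha\ge0$ for which $\int_0^T(w(u,\hat y)+\alpha)\,dt$ is bounded below, uniformly in $u\in\mathcal U$ and $T$.

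Inequality (3) says that the indices $(0,\rho)$ have degraded to $(-\sigma,\rho)$. The rate $\alpha$ corresponds to the quasi-passivity constant of [1], measured per unit time. Since $|u|\le1$, we have $\alpha(K)\le\sigma(K)$.

### C. Problem Setup

Let $\sigma^*(\tau,\epsilon)$ and $\alpha^*(\tau,\epsilon)$ be the infima of $\sigma(K)$ and $\alpha(K)$ over all $(\tau,\epsilon)$-implementations. Let $y_{\max}=\sup_{u,t}|y(t)|$. If $\epsilon\ge y_{\max}$, then $\hat y=0$ is an implementation and both infima vanish.

Section III finds their decay rate for $\epsilon<y_{\max}$. Section IV applies the result to a plant connected to several unsynchronized controllers.

## III. Optimal Passivity Degradation of ε-Approximate Implementations

Define
$$w_\epsilon(u,y)=\max_{|z-y|\le\epsilon}w(u,z),\qquad S_\epsilon(x)=\sup_{u\in\mathcal U,\ T\ge0}\ -\int_0^Tw_\epsilon\big(u,h(\mathbf x(t,x,u))\big)\,dt.$$
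The function $S_\epsilon\ge0$ is an available storage in the sense of Willems [19]. It is the energy that can be extracted from state $x$ even when every output error of size $\epsilon$ is chosen to prevent this. The exponent is the least entropy needed to reach a state where that energy is positive:
$$I(\epsilon)=\inf\Big\{\int_0^T\ell(|u|)\,dt\ :\ u\in\mathcal U,\ T\ge0,\ S_\epsilon(\mathbf x(T,0,u))>0\Big\}. \tag{4}$$
We call the integral in (4) the *cost* of $u$, and write $I(\epsilon^-)=\sup_{\epsilon'<\epsilon}I(\epsilon')$.

**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon>0$.*

*(i) The function $I$ is positive and nondecreasing. It is finite at $\epsilon$ if and only if $\epsilon<y_{\max}$.*

*(ii) $\displaystyle\limsup_{\tau\to0}\ \tau\ln\big(1/\alpha^*(\tau,\epsilon)\big)\le I(\epsilon)$.*

*(iii) Let $0<J<I(\epsilon^-)$ and $\theta\in(0,1]$. There are $\mu,\tau_0>0$ such that, for each $\tau\le\tau_0$, some symbolic implementation with resolution $\mu$ and $O(\tau^{-n})$ states has the following property. For every $(\theta,\tau)$-clock, every $u\in\mathcal U$ and all readings satisfying (2),*
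$$|\hat x_k-x(t)|\le\epsilon,\qquad|\hat y(t)-y(t)|\le\epsilon\qquad\text{for }t\in[t_k,t_{k+1}),$$
*and*
$$\int_0^T\big(u^T\hat y-\rho|\hat y|^2+e^{-J/\tau}|u|^2\big)\,dt\ge0\qquad\text{for all }T\ge0. \tag{5}$$

*Consequently, at every continuity point of $I$ in $(0,y_{\max})$, and hence for all but countably many $\epsilon$ in this interval,*
$$\lim_{\tau\to0}\tau\ln\frac1{\sigma^*(\tau,\epsilon)}=\lim_{\tau\to0}\tau\ln\frac1{\alpha^*(\tau,\epsilon)}=I(\epsilon). \tag{6}$$

*Proof.* Parts (i)–(iii) are proved in Appendices A–C. On the clock $t_k=k\tau$, with fixed quantizers, the machine in (iii) is a $(\tau,\epsilon)$-implementation. Thus $\alpha^*\le\sigma^*\le e^{-J/\tau}$ for small $\tau$, which together with (ii) gives (6). ∎

The lower bound comes from an environment that applies fair random signs. This costs no energy on average, since the output is fixed before each sign is drawn. With probability about $e^{-I(\epsilon)/\tau}$, the signs drive $\Sigma$ to a state from which energy can be extracted with certainty. The machine in (iii) is prepared for this: its stored energy starts exponentially small and grows as its state becomes less likely under random signs.

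For linear controllers, the exponent is explicit and there are no exceptional precisions.

**Corollary 1.** *Let $\Sigma$ be $\dot x=Ax+Bu$, $y=Cx$, with $A$ Hurwitz, and let Assumption 1 hold. Put $G(t)=Ce^{At}B$. Then (6) holds for every $\epsilon\in(0,y_{\max})$, with*
$$I(\epsilon)=\min_{|\omega|=1}\ \sup_{\lambda\ge0}\Big\{\lambda\epsilon-\int_0^\infty\ln\cosh\big(\lambda|G(t)^T\omega|\big)\,dt\Big\}. \tag{7}$$
*If $G\not\equiv0$, then as $\epsilon\to0$,*
$$I(\epsilon)=\frac{\epsilon^2}{2\|G\|_*^2}+O(\epsilon^4),\qquad\|G\|_*^2:=\lambda_{\max}\Big(\int_0^\infty GG^T\,dt\Big).$$

*Proof.* See Appendix D. ∎

For a single input, $\|G\|_*$ is the $H_2$ norm. Even for a linear controller, exponential decay at fine precision requires a nonlinear implementation.

**Proposition 1.** *Let Assumption 1 hold. Suppose that some $u\in\mathcal U$ and $T>0$ give $E:=\int_0^T(u^Ty-\epsilon|u|)\,dt>0$. If $y_{\max}>0$, this is so for all sufficiently small $\epsilon$. Then every $(\tau,\epsilon)$-implementation $K$ that is the restriction of a linear, possibly time-varying, operator satisfies*
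$$\sigma(K)\ge\frac{E\,\tau}{(T+\tau)^2}.$$

*Proof.* See Appendix D. ∎

**Remark 1.** Stability cannot be omitted. For the integrator $\dot x=u$, $y=x$ with $\rho=0$, apply $N$ fair signs, each for one period, and then return $x$ to zero at unit speed. For any $(\tau,\epsilon)$-implementation, the expected supply is at most $-N\tau^2/2+\epsilon\tau\sqrt N$. The expected duration is at most $N\tau+\tau\sqrt N$. Letting $N\to\infty$ gives $\alpha^*\ge\tau/2$, which is the value found in [5] for a unit spring.

**Remark 2.** The input bound cannot be omitted either. Let $\epsilon<y_{\max}$, and fix $u\in\mathcal U$ and $\delta>0$ with $|y|\ge\epsilon+\delta$ on some time interval. On a sampling period inside that interval, replace $u$ by $-\hat y/(2\sigma)$. This period contributes at most $-\tau\delta^2/(4\sigma)$ to (3), while the earlier contribution is $O(1+\sigma)$. If (3) were required for unbounded inputs, $\sigma$ would therefore be at least of order $\tau$.

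**Remark 3.** The machine in (iii) needs $O(n\log(1/\tau))$ bits of state, and the size of its input alphabet does not depend on $\tau$. Its output table contains exponentially small values, so a fixed uniform output grid is not covered. Unlike [1], [2], we also exclude feedthrough and use an averaging sampler. For $\rho=0$, an analog feedthrough $\nu u$ can be placed in parallel with the machine, which gives the input index $\nu-e^{-J/\tau}$.

## IV. Passivity of the Closed Loop Without a Shared Clock

Consider a plant $\dot x_p=f_p(x_p,u_p)$, $y_p=h_p(x_p)$, with $f_p,h_p$ locally Lipschitz and with $q$ ports $(u_{p,i},y_{p,i})$. It may itself be a network. Suppose that it has a storage function $V_p\ge0$ with
$$V_p(x_p(T))-V_p(x_p(0))\le\int_0^T\big(u_p^Ty_p-\rho_p|y_p|^2\big)\,dt. \tag{8}$$

Let $\Sigma_1,\dots,\Sigma_q$ satisfy Assumption 1 with indices $\rho_i$. Replace each by its machine from Theorem 1(iii), with parameters $J_i,\theta_i$ and $\tau_i\le\tau_{0,i}$. Machine $i$ receives $y_{p,i}$, and $u_{p,i}=d_i-\hat y_i$, where $d$ is a locally bounded external input. Each machine may be switched on at any time, before which its output is zero. It then follows its own arbitrary $(\theta_i,\tau_i)$-clock.

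**Theorem 2.** *In this setting, let $\rho_c=\rho_p-\max_ie^{-J_i/\tau_i}$.*

*(i) If $|y_{p,i}|\le1$ on $[0,T]$ for all $i$, then*
$$V_p(x_p(T))-V_p(x_p(0))\le\int_0^T\Big(d^Ty_p-\rho_c|y_p|^2-\sum_i\rho_i|\hat y_i|^2\Big)dt.$$

*(ii) Suppose that $d=0$ and $\rho_c>0$. Suppose also that $\Omega=\{V_p\le V_p(x_p(0))\}$ is compact, and that $|h_{p,i}|<1$ on $\Omega$ for all $i$. Then $x_p(t)\in\Omega$ for all $t$, and $y_p(t)\to0$.*

*Proof.* See Appendix E. ∎

The inequality has no constant generation term, and the loss of index does not accumulate over the controllers. For $0<\rho_p<1$, the condition $\rho_c>0$ reads $1/\tau_i>\ln(1/\rho_p)/J_i$ for each $i$. By contrast, a linear implementation covered by Proposition 1 needs a sampling rate of at least order $1/\rho_p$ to bring its shortage below $\rho_p$.

## V. Example

Take $\dot x=-x+u$, $y=x$ and $\rho=0$. Corollary 1 gives $I(\epsilon)=\epsilon^2+O(\epsilon^4)$. The following variant of the predictor in [10] attains about half of this exponent, with explicit constants. We leave its state and readings unquantized.

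Let $0<r\le0.1$ and $\tau\le r^2/10$. On any clock with $s_k\le\tau$, set $\hat x_0=0$ and
$$\hat x_{k+1}=\hat x_k+s_k(v_k-\hat x_k),\qquad H(x)=x\gamma(x),\qquad\gamma(x)=\min\{1,e^{(x^2-r^2)/(2\tau)}\}.$$
We show that the precision is $r+4\tau$ and that the shortage is at most $\tau e^{-r^2/(2\tau)}$.

*Precision.* We have $|\hat x_k|\le1$. The interpolant defined by $\dot\xi=u-\hat x_k$ on $[t_k,t_{k+1})$ and $\xi(0)=0$ satisfies $|\xi-\hat x_k|\le2\tau$. Since $\frac{d}{dt}(\xi-x)=-(\xi-x)+(\xi-\hat x_k)$, it also satisfies $|\xi-x|\le2\tau$. Finally, $|H(\hat x_k)-\hat x_k|\le r$.

*Shortage.* Let $V(x)=\int_0^xH\ge0$, $D=v-x$ and $x^+=x+sD$, with $s\le\tau$. Taylor's formula gives
$$V(x^+)-V(x)\le sH(x)v+s\Delta,\qquad\Delta:=\tfrac12\tau D^2\sup_\xi H'(\xi)-\gamma(x)x^2,$$
where $\xi$ ranges between $x$ and $x^+$. If $|x|>r+2\tau$, then $\Delta\le2\tau-r^2\le0$.

Otherwise, $|D|\le1.102$ and $\xi^2\le x^2+0.23\tau$. Since $H'(\xi)\le\gamma(\xi)(1+\xi^2/\tau)$ and $\gamma(\xi)\le1.13\gamma(x)$,
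$$\Delta\le\gamma(x)D^2(0.7\tau-0.25x^2)\le0.75\,\tau e^{-r^2/(2\tau)}D^2.$$
The last step uses $\max_te^{t/2}(0.7-0.25t)=0.5e^{0.4}<0.75$. The identity
$$sv^2=sx^2+(x^+)^2-x^2+s(1-s)D^2$$
gives $\sum sD^2\le(1-\tau)^{-1}\int_0^Tu^2\,dt$, where the last step is cut off at $T$. Summing the inequality for $V$ proves the claim.

For $r=0.1$ and $\tau=10^{-4}$, the precision is $0.1004$ and the shortage is below $2\times10^{-26}$. Proposition 1, with $u\equiv1$ and $T=1$, shows that every linear implementation with this period and precision has shortage above $2.6\times10^{-5}$.

The precision may also shrink with $\tau$. For any fixed $j\ge1$ and small $\tau$, the choice $r^2=2j\tau\ln(1/\tau)$ gives shortage at most $\tau^{j+1}$.

## VI. Conclusions

For control-affine δ-ISS passive controllers without feedthrough and with bounded inputs, the least passivity degradation at any fixed precision below the peak output decays exponentially in the sampling rate. Outside a countable set of precisions, the exponent is (4). Finite memory, quantized readings and irregular clocks do not change it.

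Two questions remain open here: the subexponential factor in (6), and the exponent when a computational delay is added to the sampling period.

## Appendix A: Auxiliary Lemmas and Proof of Theorem 1(i)

Put $R=\beta_2(1)$, so that trajectories from the origin stay in $\mathbb B_R$, and put $X=\mathbb B_{R+2}$. The letter $M$ denotes constants that may change from line to line. They never depend on $\tau$, $\mu$, the clock or the running input.

An *$r$-trajectory* with input $u\in\mathcal U$ is an absolutely continuous curve with $|\dot\xi-F(\xi,u)|\le r$ almost everywhere.

**Lemma 1.** *For each $\delta>0$ there is $r>0$ with the following property. If $x_0\in\mathbb B_{R+4}$ and $\xi$ is an $r$-trajectory with input $u$ and $|\xi(0)-x_0|\le r$, then at all times*
$$|\xi(t)-\mathbf x(t,x_0,u)|\le\delta,\qquad|h(\xi(t))-h(\mathbf x(t,x_0,u))|\le\delta.$$

*Proof.* Exact solutions from a bounded set stay in a bounded set, on which $F$ and $h$ are Lipschitz. It therefore suffices to prove the first bound.

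Choose $0<d\le\min\{\delta,1\}$ with $\beta_1(d,0)\le\delta/2$, and $T_0>0$ with $\beta_1(d,T_0)\le d/2$. By Gronwall's inequality, there is $r\le d$ such that any $r$-trajectory starting within distance 1 of the above bounded set stays, for time $T_0$, within $d/2$ of the exact solution with the same initial state.

If the error at time $jT_0$ is at most $d$, it is then at most $\delta/2+d/2\le\delta$ on $[jT_0,(j+1)T_0]$, and at most $d$ at the end of that interval. The claim follows by induction. ∎

**Lemma 2.** *For each $a\in(0,1)$ there is a smooth $Z\ge0$, vanishing near the origin, with $\nabla Z^Tf\le-1$ on $\{x\in X:|x|\ge a\}$. There is also $M_a$ such that, for all $u\in\mathcal U$ and $T$,*
$$\operatorname{meas}\{t\in[0,T]:|x(t)|\ge a\}\le M_a\int_0^T|u|^2\,dt. \tag{9}$$

*Proof.* The origin of $\dot x=f(x)$ is globally asymptotically stable. By the converse Lyapunov theorem [20, Thm. 4.17], there is a smooth positive definite $V_0$ with $\nabla V_0^Tf<0$ away from the origin.

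Take $Z=\chi(V_0)$, where $\chi$ is smooth, nondecreasing and zero near 0, and $\chi'$ is sufficiently large on $V_0(\{x\in X:|x|\ge a\})$. Put $D=-\nabla Z^Tf\ge0$. On $X$, $\nabla Z$ is supported in a compact set that excludes the origin, so $|g^T\nabla Z|\le MD$. Since $D$ is bounded on $X$,
$$\dot Z\le-D+MD|u|\le-\tfrac12D+M|u|^2.$$
Integrating from $Z(0)=0$ gives (9). ∎

**Lemma 3.** *For each $\epsilon>0$, $S_\epsilon$ vanishes near the origin and is bounded on $\mathbb B_{R+4}$.*

*Proof.* Let $y_x$ and $y$ be the outputs from $x\in\mathbb B_{R+4}$ and from 0 under the same input. Then $|y_x-y|\le M\beta_1(|x|,t)$. Whenever this is at most $\epsilon$, we have $w_\epsilon(u,y_x)\ge w(u,y)$.

For small $|x|$, this holds at all times. For all $x\in\mathbb B_{R+4}$, it holds after a fixed time, before which both supplies are bounded. Both claims now follow from Assumption 1. ∎

*Proof of Theorem 1(i).* Since $w_\epsilon$ is nondecreasing in $\epsilon$, so is $I$.

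By Lemma 3, $S_\epsilon=0$ on some $\mathbb B_{2a}$ with $a\in(0,1)$. A trajectory that leaves this ball spends time at least $a/M$ in $\{|x|\ge a\}$. By (9) and (1), its cost is bounded away from zero. Hence $I(\epsilon)>0$.

If $|h(x)|>\epsilon$, the input $u=-h(x)/|h(x)|$ gives $w_\epsilon(u,h(x))\le\epsilon-|h(x)|<0$. Applying it for a short time shows that
$$|h(x)|>\epsilon\ \Longrightarrow\ S_\epsilon(x)>0. \tag{10}$$
Since $\ell$ is bounded, $I(\epsilon)$ is finite for $\epsilon<y_{\max}$. If $\epsilon\ge y_{\max}$, then $z=0$ is admissible in $w_\epsilon$ at every reachable state. So $S_\epsilon$ vanishes on the reachable set, and $I(\epsilon)=\infty$. ∎

## Appendix B: Proof of Theorem 1(ii)

Assume $I(\epsilon)<\infty$, and let $J>I(\epsilon)$. Choose an input $u^\circ$ on $[0,T_1]$, of cost less than $J$, whose trajectory $x^\circ$ ends at a state with $S_\epsilon>0$. There are then an input $u^e$ on $[0,T_2]$ and a number $\kappa>0$ such that $x^\circ(T_1)$ belongs to the open set
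$$\mathcal O=\Big\{x:\int_0^{T_2}w_\epsilon\big(u^e,h(\mathbf x(t,x,u^e))\big)\,dt<-\kappa\Big\}.$$

For $d\le1$, $t\le T_1$ and $u\in\mathcal U$, we have
$$|x_0|\le d,\quad\sup_{t'\le t}\Big|\int_0^{t'}(u-u^\circ)\Big|\le d\quad\Longrightarrow\quad|\mathbf x(t,x_0,u)-x^\circ(t)|\le Md. \tag{11}$$
Indeed, the difference of the two states equals
$$x_0+\int_0^t\big(F(\mathbf x,u)-F(x^\circ,u)\big)+\int_0^tg(x^\circ)(u-u^\circ).$$
Since $g(x^\circ(\cdot))$ is Lipschitz in time, integration by parts bounds the last term by $Md$. Gronwall's inequality then gives (11).

By (11) and approximation in $L^1$, we may assume that $u^\circ$ is continuous.

**A rare event.** Let $N=\lfloor T_1/\tau\rfloor$. For $0\le k<N$, write $u^\circ(k\tau)=m_k\omega_k$ with $m_k\in[0,1]$ and $|\omega_k|=1$. Apply $u=\phi_k\omega_k$ on $[k\tau,(k+1)\tau)$, where the $\phi_k=\pm1$ are independent. Let $P$ make these signs fair, and let $Q$ give them means $m_k$. Define
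$$\mathcal E=\Big\{\sup_{t\le N\tau}\Big|\int_0^t(u-u^\circ)\Big|\le d\Big\}.$$
By (11), we can fix $d>0$ so that, for all small $\tau$, every input in $\mathcal E$ takes every $x_0\in\mathbb B_d$ into $\mathcal O$ at time $N\tau$.

Under $Q$, the increments $\tau(\phi_k-m_k)\omega_k$ are independent and centered, with total variance at most $T_1\tau$. Kolmogorov's maximal inequality and the uniform continuity of $u^\circ$ give $Q(\mathcal E)\to1$. For small $\tau$, the data processing inequality gives
$$Q(\mathcal E)\ln\frac1{P(\mathcal E)}-\ln2\ \le\ \mathrm{KL}(Q\|P)=\sum_{k<N}\ell(m_k)\ \le\ \frac J\tau.$$
Therefore
$$\limsup_{\tau\to0}\ \tau\ln\big(1/P(\mathcal E)\big)\le J. \tag{12}$$

**Repeated extraction.** Choose $T_0$ with $\beta_1(R,T_0)\le d$. Let $T_3$ be the least multiple of $\tau$ that is at least $T_0+T_1+T_2$. An episode of length $T_3$ has three parts:

1. Apply $N$ fresh fair signs as above.
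2. If $\mathcal E$ occurred, apply $u^e$.
3. Apply zero for the remaining time.

Each episode ends with zero input for at least time $T_0$, so each episode starts in $\mathbb B_d$.

Let $K$ be any $(\tau,\epsilon)$-implementation. In part 1, the output on each period is independent of that period's sign. Since $\rho\ge0$, the expected supply is nonpositive. In part 2, $w(u,\hat y)\le w_\epsilon(u,y)$, so the supply is at most $-\kappa$. In part 3, the supply is nonpositive.

The expected supply over $j$ episodes is thus at most $-j\kappa P(\mathcal E)$. At least one of the finitely many possible inputs has a supply no larger than this. Letting $j\to\infty$ gives $\alpha(K)\ge\kappa P(\mathcal E)/T_3$. This bound does not depend on $K$. Apply (12) and let $J\downarrow I(\epsilon)$. ∎

## Appendix C: Proof of Theorem 1(iii)

Choose $0<\epsilon_0<\epsilon_1<\epsilon$, a finite $J_0<I(\epsilon_0)$ and $\eta\in(0,1)$ such that
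$$J<J_1-\eta,\qquad J_1:=(1-\eta)J_0.$$

### 1) Smooth energy and entropy functions

**Lemma 4.** *There are $\delta>0$ and functions $S,W\ge0$, smooth near $X$, such that for all $x\in X$ and $v\in U$:*

*(a) $\nabla S(x)^TF(x,v)\le w_{\epsilon_1}(v,h(x))$;*

*(b) $\nabla W(x)^TF(x,v)\le\ell(|v|)$, and $W=0$ near the origin;*

*(c) if $W(x)<J_0$, then $S=0$ within distance $\delta$ of $x$.*

*Proof.* Let $\epsilon'=(\epsilon_0+\epsilon_1)/2$. Let $\mathcal R\subset\mathbb B_R$ be the set of states reachable from 0 at cost at most $J_0$. By (4), $S_{\epsilon_0}=0$ on $\mathcal R$.

Choose $\delta\in(0,1/4]$ so that Lemma 1 holds with tolerance $\epsilon'-\epsilon_0$ and perturbation size $4\delta$. Then choose $r\le4\delta$ so that it holds with tolerance $\delta$ and perturbation size $r$. On $\mathbb B_{R+4}$, define
$$\tilde S(x)=\sup\Big\{-\int_0^Tw_{\epsilon'}(u,h(\xi))\,dt\ :\ \xi(0)=x\Big\},$$
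$$\tilde W(x)=\min\Big\{J_0,\ \inf\Big\{\int_0^T\ell(|u|)\,dt\ :\ |\xi(0)|<r,\ \xi(T)=x\Big\}\Big\}.$$
Both extrema range over $T\ge0$, $u\in\mathcal U$ and $r$-trajectories $\xi$.

By the choice of $\delta$, $\tilde S(x)\le S_{\epsilon_0}(x_0)$ for all $x,x_0\in\mathbb B_{R+4}$ with $|x-x_0|\le4\delta$. Thus $\tilde S$ is bounded, by Lemma 3, and vanishes within distance $4\delta$ of any point of $\mathcal R$. By the choice of $r$, $\tilde W(x)<J_0$ only within distance $\delta$ of a point of $\mathcal R$. Also, $\tilde W(x)=0$ for $|x|<r$.

For a fixed input and a fixed additive perturbation, a trajectory depends continuously on its initial value, and also on its terminal value. Hence $\tilde S$ is lower semicontinuous and $\tilde W$ is upper semicontinuous, so both are measurable. By concatenation, every $r$-trajectory in $\mathbb B_{R+4}$ satisfies
$$\tilde S(\xi(t))-\tilde S(\xi(0))\le\int_0^tw_{\epsilon'}(u,h(\xi)),\qquad\tilde W(\xi(t))-\tilde W(\xi(0))\le\int_0^t\ell(|u|). \tag{13}$$

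Let $L$ be a Lipschitz constant of $h$ and of all $F(\cdot,v)$ on $\mathbb B_{R+4}$. Take $0<r_0<\min\{\delta,r\}$ with $Lr_0\le\min\{r,\epsilon_1-\epsilon'\}$. Let $S$ and $W$ be the convolutions of $\tilde S$ and $\tilde W$ with a smooth probability density supported in $\mathbb B_{r_0}$.

Fix $x\in X$ and a constant input $v$. For $|\zeta|\le r_0$ and small $t$, the translate $\xi(t)=\mathbf x(t,x,v)-\zeta$ is an $r$-trajectory, and
$$w_{\epsilon'}(v,h(\xi(t)))\le w_{\epsilon_1}(v,h(\mathbf x(t,x,v))).$$
Average (13) over $\zeta$, divide by $t$, and let $t\downarrow0$. This proves the inequalities in (a) and (b). Since $r_0<r$, $W$ vanishes near 0.

If $W(x)<J_0$, then $x$ is within $2\delta$ of a point of $\mathcal R$. So $\tilde S$ vanishes within $2\delta$ of $x$, which proves (c). ∎

### 2) The output map and the storage function

Choose $a\in(0,1)$ with $W=0$ on $\mathbb B_a$, and take $Z$ from Lemma 2. Choose $\kappa>0$ with $\kappa Z\le1$ and $\kappa|g^T\nabla Z|^2\le1$ on $X$. Set
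$$\Psi=(1-\eta)W+\eta\kappa Z,\qquad p=g^T\nabla\Psi,\qquad c=\eta\kappa/4.$$
Then $\Psi\le\eta$ on $\mathbb B_a$, and $\Psi=0$ on $\mathbb B_{4b}$ for some $b\in(0,a/4]$.

On $X\setminus\mathbb B_a$, Young's inequality and (1) give $\kappa\nabla Z^TF(x,v)\le-\kappa/2+\ell(|v|)$. Combined with (b), this yields $\nabla\Psi^TF(x,v)-\ell(|v|)\le-2c$. Maximizing over $v$ gives
$$\nabla\Psi^Tf+\ln\cosh|p|\le-2c\qquad\text{on }X\setminus\mathbb B_a. \tag{14}$$

The function $w(v,z)-\nabla S(x)^TF(x,v)$ is affine in $v$ and concave in $z$. By (a) and the minimax theorem, for each $x\in X$ there is a single $z(x)$ such that
$$|z(x)-h(x)|\le\epsilon_1,\qquad\nabla S(x)^TF(x,v)\le w(v,z(x))\quad\text{for all }v\in U. \tag{15}$$
If $\nabla S(x)=0$, then $z(x)=0$, since otherwise $v=-z/|z|$ would violate (15).

Now define the $\tau$-dependent functions
$$\Phi(\psi)=\int_0^\psi\min\{1,e^{(t-J_1)/\tau}\}\,dt,\qquad\gamma(x)=\Phi'(\Psi(x)).$$
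If $\gamma(x)<1$, then $\Psi(x)<J_1$ and so $W(x)<J_0$. By (c),
$$\gamma(x)<1\ \Longrightarrow\ z(x)=0\ \text{ and }\ S=0\text{ within distance }\delta\text{ of }x. \tag{16}$$

The slope of $\ln\Phi'$ lies in $[0,1/\tau]$. Hence $\Phi'(\psi+t)\le\Phi'(\psi)e^{t/\tau}$ for $t\ge0$, and the reverse inequality holds for $t\le0$. Integrating, and then using convexity of the exponential, gives
$$\Phi(\psi+s\Delta)-\Phi(\psi)\le\Phi'(\psi)\,\tau(e^{s\Delta/\tau}-1)\le s\,\Phi'(\psi)(e^\Delta-1) \tag{17}$$
for all real $\Delta$ and all $s\in(0,\tau]$.

Let $c_1=1-e^{-c}$ and $\pi(x)=e^{-c}\operatorname{th}(p(x))$, so that $|\pi|\le1$. Fix $\lambda\in(0,1)$ with
$$\rho\lambda\le c_1/2,\qquad\lambda\big(\max_X|h|+\epsilon_1+1\big)\le(\epsilon-\epsilon_1)/2.$$
The output map and the storage function are
$$H=(1-\lambda)z+\lambda^2\gamma\pi,\qquad V=(1-\lambda)S+\lambda^2\Phi(\Psi).$$
On $X$, they satisfy
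$$|H-h|\le(\epsilon+\epsilon_1)/2,\qquad V\ge0,\qquad V(0)=0. \tag{18}$$

### 3) One sampling interval

**Lemma 5.** *There are $\zeta_0,\tau_1>0$ such that the following holds whenever $0<s\le\tau\le\tau_1$. If $x\in\mathbb B_{R+1}$, $v\in U$, $|\zeta|\le\zeta_0$ and $x^+=x+s(F(x,v)+\zeta)$, then*
$$V(x^+)-V(x)\le s\,w(v,H(x))+Ms\,e^{-(J_1-\eta)/\tau}\,\mathbf 1_{\{|x|>2b\}}. \tag{19}$$

*Proof.* Take $\zeta_0\le1$, and take $\tau_1$ small enough that $|x^+-x|\le\min\{\delta,b\}$. In particular, $x^+\in X$. The functions $S$ and $\Psi$ do not depend on $\tau$, so their Taylor estimates are uniform. Below, $z,p,\pi,\gamma,H$ are evaluated at $x$.

*Case $|x|\le2b$.* Both $\Psi$ and $S$ vanish at $x$ and $x^+$, and $p=z=0$. Both sides of (19) are zero.

*Case $2b<|x|\le a$.* Here $\gamma\le e^{-(J_1-\eta)/\tau}<1$. By (16), $S(x)=S(x^+)=0$ and $|H|\le\gamma$, so $|w(v,H)|\le(1+\rho)\gamma$. Since $\Psi(x^+)-\Psi(x)\le Ms$, inequality (17) gives $V(x^+)-V(x)\le Ms\gamma$. This proves (19).

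*Case $|x|>a$.* Require $M(\zeta_0+\tau_1)\le c$. Taylor's formula and (14) give
$$\Psi(x^+)\le\Psi(x)+s\Delta,\qquad\Delta=p^Tv-\ln\cosh|p|-c.$$
Convexity of the exponential on $[-|p|,|p|]$ gives
$$e^{p^Tv}\le\cosh|p|\,\big(1+\operatorname{th}(p)^Tv\big).$$
Hence $e^\Delta-1\le\pi^Tv-c_1$. Since $\Phi$ is increasing, (17) yields
$$\Phi(\Psi(x^+))-\Phi(\Psi(x))\le s\gamma(\pi^Tv-c_1). \tag{20}$$

We also have
$$S(x^+)-S(x)\le s\,w(v,z)+Ms\gamma(\zeta_0+\tau). \tag{21}$$
For $\gamma=1$, this follows from Taylor's formula and (15). For $\gamma<1$, it follows from (16).

Finally, concavity of $w(v,\cdot)$ gives
$$w(v,H)\ge(1-\lambda)w(v,z)+\lambda w(v,\lambda\gamma\pi)\ge(1-\lambda)w(v,z)+\lambda^2\gamma(\pi^Tv-\rho\lambda). \tag{22}$$
Combining (20)–(22),
$$V(x^+)-V(x)-s\,w(v,H)\le s\gamma\big[M(\zeta_0+\tau)-\lambda^2c_1/2\big].$$
The bracket is nonpositive once $\zeta_0$ and $\tau_1$ are small enough. ∎

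### 4) The machine

Take a cubic grid through the origin with spacing $\mu\theta\tau/\sqrt n$. The states are the grid points in $\mathbb B_{R+1}$; for fixed $\mu$ and $\theta$, there are $O(\tau^{-n})$ of them. The output map is $H$, and the initial state is $\hat x_0=0$.

The next state $\hat x_{k+1}$ is a grid point nearest to $\hat x_k+\hat s_kF(\hat x_k,\hat v_k)$, with ties broken by a fixed rule. If this point lies outside $\mathbb B_{R+1}$, the transition is defined arbitrarily. We now show that this never occurs.

Suppose that $\hat x_0,\dots,\hat x_k$ were obtained by rounding and lie in $\mathbb B_{R+1}$, and let $\hat x_{k+1}$ be the next rounded point. By (2) and $s_j\ge\theta\tau$,
$$\hat x_{j+1}=\hat x_j+s_j\big(F(\hat x_j,v_j)+\zeta_{(j)}\big),\qquad|\zeta_{(j)}|\le M\mu,\qquad j\le k.$$
Define $\xi(0)=0$ and $\dot\xi=F(\hat x_j,u(t))+\zeta_{(j)}$ on $[t_j,t_{j+1})$. Since $F$ is affine in the input, $\xi(t_j)=\hat x_j$ for $j\le k+1$. Moreover, $\xi$ is an $M(\mu+\tau)$-trajectory.

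Fix $0<\delta'\le\min\{b,\epsilon\}$ with $L\delta'\le(\epsilon-\epsilon_1)/2$. By Lemma 1, for sufficiently small $\mu$ and $\tau$, independently of $k$,
$$|\hat x_k-x(t)|\le\delta'\ \text{ on }[t_k,t_{k+1}],\qquad|\hat x_{k+1}-x(t_{k+1})|\le\delta'. \tag{23}$$
Thus $\hat x_{k+1}\in\mathbb B_{R+1}$, and (23) holds for all $k$ by induction. Together with (18), it gives both precision bounds.

Reduce $\mu$ so that $M\mu\le\zeta_0$. Given $T$, apply Lemma 5 to each complete sampling interval in $[0,T]$. Apply it also to the final incomplete interval, with its own length and input average and with $\zeta=0$. Since $w$ is affine in $u$ and $\hat y$ is held constant, the supply terms add up to $\int_0^Tw(u,\hat y)\,dt$.

If $|\hat x_k|>2b$, then $|x(t)|\ge b$ throughout that interval, by (23). Using $V\ge0=V(0)$ and (9), we obtain
$$0\le\int_0^Tw(u,\hat y)\,dt+MM_b\,e^{-(J_1-\eta)/\tau}\int_0^T|u|^2\,dt.$$
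Since $J<J_1-\eta$, this implies (5) for all small $\tau$. ∎

## Appendix D: Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Suppose that $|Ce^{At}x|\le\epsilon$ for all $t\ge0$. Then the outputs from $x$ and from 0 differ by at most $\epsilon$ under any input, so $S_\epsilon(x)=0$. Hence any state with $S_\epsilon>0$ is carried to $\{|y|>\epsilon\}$ by the zero input, at no cost. Together with (10), this shows that $I(\epsilon)$ is the infimum of the cost of reaching $|y(T)|>\epsilon$.

Let $\Lambda_\omega(\lambda)$ denote the integral in (7). With $v(t)=u(T-t)$, we have $\omega^Ty(T)=\int_0^T(G^T\omega)^Tv\,dt$. For $\omega=y(T)/|y(T)|$, equation (1) gives
$$\lambda\epsilon\le\int_0^T\ell(|v|)\,dt+\Lambda_\omega(\lambda).$$
So $I(\epsilon)$ is at least the right side of (7).

For the converse, fix $\omega$ and put $Y=\int_0^\infty|G^T\omega|\,dt$. If $Y<\epsilon$, the supremum in (7) is infinite. It is also infinite if $Y=\epsilon$. In that case $G^T\omega\ne0$ almost everywhere by analyticity, and $\lambda a-\ln\cosh(\lambda a)\uparrow\ln2$ for every $a>0$.

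If $Y>\epsilon$, then $\Lambda_\omega'$ increases strictly from 0 to $Y$, and the supremum is attained at the solution $\lambda_0$ of $\Lambda_\omega'(\lambda_0)=\epsilon$. The signal $v=\operatorname{th}(\lambda G^T\omega)$ gives $\int_0^\infty(G^T\omega)^Tv\,dt=\Lambda_\omega'(\lambda)$ at cost $\lambda\Lambda_\omega'(\lambda)-\Lambda_\omega(\lambda)$. Take $\lambda>\lambda_0$, truncate $v$ at a large time, and let $\lambda\downarrow\lambda_0$. This proves (7).

The supremum in (7) is lower semicontinuous in $(\omega,\epsilon)$. Hence the minimum over the sphere is attained and is lower semicontinuous in $\epsilon$. Being nondecreasing, it satisfies $I(\epsilon^-)=I(\epsilon)$. Parts (ii) and (iii) of Theorem 1 now give (6).

Finally, $\ln\cosh t\le t^2/2$ gives $I(\epsilon)\ge\epsilon^2/(2\|G\|_*^2)$. For the upper estimate, take a unit eigenvector $\omega$ for the eigenvalue $\|G\|_*^2$. Use truncations of $v=\epsilon'G^T\omega/\|G\|_*^2$, let $\epsilon'\downarrow\epsilon$, and apply (1). ∎

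*Proof of Proposition 1.* If $y_{\max}>0$, first reach a state with $h(x)\ne0$; by Assumption 1, $\int u^Ty\ge0$ up to that time. Then apply $h(x)/|h(x)|$ briefly. This gives $\int u^Ty>0$, so $E>0$ for small $\epsilon$.

Now take $u$ as in the statement and extend it by zero after $T$. Let $N=\lceil T/\tau\rceil$, and let $u_j$ equal $u$ on the $j$th period and zero elsewhere. Define the $N\times N$ matrix $\Gamma_{ij}=\int u_i^TKu_j\,dt$. On the $j$th period, $Ku_j=K0=0$, so $\Gamma$ has zero diagonal.

Suppose that (3) holds. Applying it to $\sum_ja_ju_j$ with $|a_j|\le1$ shows that $\frac12(\Gamma+\Gamma^T)+\sigma\tau\,\mathrm{Id}$ is positive semidefinite. Its trace is $N\sigma\tau$, which therefore bounds its largest eigenvalue. Hence
$$E\le\int_0^Tu^TKu\,dt=\mathbf 1^T\Gamma\mathbf 1\le N^2\sigma\tau\le(T+\tau)^2\sigma/\tau.\qquad∎$$

## Appendix E: Proof of Theorem 2

The outputs $\hat y_i$ are constant between sampling times, and each bounded interval contains finitely many such times. The loop therefore has a unique local solution for given clocks and readings.

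(i) Inequality (5) for machine $i$ gives
$$-\int_0^Ty_{p,i}^T\hat y_i\,dt\le\int_0^T\big(e^{-J_i/\tau_i}|y_{p,i}|^2-\rho_i|\hat y_i|^2\big)\,dt.$$
This holds for every $T$, whether or not it is a sampling time. It also holds for a machine that is switched on late, since its earlier output is zero. Sum over $i$ and substitute $u_p=d-\hat y$ into (8).

(ii) Suppose that some $|y_{p,i}|$ first reaches 1 at time $T$. Part (i) then gives $x_p(T)\in\Omega$, contradicting $|h_{p,i}|<1$ on $\Omega$. Thus (i) applies throughout, and the solution stays in the compact set $\Omega$ and exists for all time. Moreover,
$$\rho_c\int_0^\infty|y_p|^2\,dt\le V_p(x_p(0)).$$
Since $x_p$ and $\hat y$ are bounded, $y_p$ is uniformly continuous. Barbalat's lemma gives $y_p(t)\to0$. ∎
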